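# A SHORT PROOF OF STRONG CONVERGENCE OF A SHRINKING PROJECTION ALGORITHM FOR MONOTONE VARIATIONAL INEQUALITIES AND FIXED POINT PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of Ezea's strong convergence theorem for a shrinking projection algorithm involving a Lipschitz monotone mapping and a relatively weak nonexpansive mapping with a common solution. A single inequality shows both that the algorithm is well defined and that its limit solves the two problems. The parameter conditions are unchanged, and the Banach space need only be smooth and 2-uniformly convex. As in the original proof, the auxiliary function in the algorithm is a smoothness gauge of the dual space. An example shows that a gauge of the space itself does not suffice.

**Keywords.** Extragradient method; Generalized projection; Relatively weak nonexpansive mapping; Shrinking projection method; Variational inequality.

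## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Banach space $E$, and let $A:C\to E^*$ be monotone, that is, $\langle x-y,Ax-Ay\rangle\ge0$ for all $x,y\in C$. The associated variational inequality has the solution set
$$VI(C,A)=\{u\in C:\langle v-u,Au\rangle\ge0\ \ \forall v\in C\}.$$
We are concerned with approximating a point of this set which also lies in the fixed point set $F(T)$ of a mapping $T$.

In Hilbert spaces, Nadezhkina and Takahashi [9] obtained strong convergence by combining Korpelevich's extragradient step [8] with a hybrid projection.

**Theorem 1.1** (Nadezhkina and Takahashi [9]). *Suppose that $E$ is a Hilbert space, $A$ is monotone and $k$-Lipschitz, $T:C\to C$ is nonexpansive, and $W=F(T)\cap VI(C,A)\ne\emptyset$. Let $\{\lambda_n\}$ and $\{\beta_n\}$ lie in compact subsets of $(0,1/k)$ and $(0,1]$, respectively. Starting from $x_0\in C$, put*
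$$y_n=P_C(x_n-\lambda_nAx_n),\qquad z_n=(1-\beta_n)x_n+\beta_nTP_C(x_n-\lambda_nAy_n),$$
*and let $x_{n+1}$ be the metric projection of $x_0$ onto*
$$\{v\in C:\|v-z_n\|\le\|v-x_n\|,\ \langle x_n-v,x_0-x_n\rangle\ge0\}.$$
*Then $x_n\to P_Wx_0$ in norm.*

Ceng, Hadjisavvas and Wong [2] studied a relaxed version of this scheme. Chidume, Chinwendu and Adamu [4] carried it to Banach spaces, using the nested sets of the shrinking projection method of Takahashi, Takeuchi and Kubota [15]. Following [4], Ezea [6] stated the next result. Its notation, including the constant $\alpha$ and the gauge $\sigma$, is explained in Section 2.

**Theorem 1.2** (Ezea [6, Theorem 3.1]). *Suppose that $E$ is uniformly smooth and 2-uniformly convex, $J(C)$ is convex, $A$ is monotone and $k$-Lipschitz, $T:C\to C$ is relatively weak nonexpansive, and $W=F(T)\cap VI(C,A)\neq\emptyset$. Let $\sigma$ be a gauge of $E^*$. Starting from $x_0\in C_0=C$, put*
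$$\begin{cases}
y_n=\Pi_CJ^{-1}(Jx_n-\gamma_n\lambda Ax_n),\\
t_n=\Pi_CJ^{-1}(Jx_n-\lambda Ay_n),\\
z_n=J^{-1}\big((1-\alpha_n-\beta_n)Jx_n+\alpha_nJy_n+\beta_nJTt_n\big),\\
C_{n+1}=\{v\in C_n:\phi(v,z_n)\le\phi(v,x_n)+\varepsilon_n\},\\
x_{n+1}=\Pi_{C_{n+1}}x_0,
\end{cases}\tag{1.1}$$
*where*
$$\varepsilon_n=3(1-\gamma_n)b^2\|Ax_n\|^2+b\alpha_n\tau_n,\qquad \tau_n=\max\{\|x_n\|,1\}\,\|Ax_n\|\,\sigma(\|\gamma_n\lambda Ax_n\|).$$
*Assume that $\alpha_n,\beta_n,\gamma_n\in[0,1]$ and*
$$\begin{gathered}
0<\lambda\le b<\frac{\alpha}{2k},\qquad \alpha_n+\beta_n\le1,\qquad \gamma_n>1-\frac\alpha4,\\
\alpha_n\to0,\qquad \liminf_{n\to\infty}\beta_n>0,\qquad \gamma_n\to1.
\end{gathered}\tag{1.2}$$
*Then $\{x_n\}$, $\{y_n\}$ and $\{z_n\}$ converge strongly to $\Pi_Wx_0$.*

The statement in [6] takes $\sigma$ from a lemma of Reich [12] on a general uniformly smooth space, and the proof applies that lemma in $E^*$, in [6, (3.5)]. We have made this reading explicit because the theorem is false if $\sigma$ is only a gauge of $E$ (Example 3.3).

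The proof in [6], the only one known to us, has six steps. It treats $t_n$, $y_n$ and $Tt_n$ separately. It relies on the uniform continuity of $J$ and $J^{-1}$ on bounded sets and on Rockafellar's maximality theorem [13]. Its fourth step also applies at $x_{n+1}$ an estimate, [6, (3.4)], which was established only for points of $W$.

The aim of this note is to derive Theorem 1.2 from one inequality, (3.1) below. We evaluate $\phi(u,z_n)$ by an exact identity where [6] uses a convexity bound. The term gained controls $Tt_n-z_n$, so all the residuals appear in (3.1) and vanish together. The rest is a passage to the limit in the projection inequality. Neither uniform continuity nor maximal monotonicity is needed, and the assumptions that $E$ is uniformly smooth, $J(C)$ is convex and $T(C)\subset C$ can be dropped.

The ingredients are known. Adding two three-point inequalities is the device in Nemirovski's analysis of the mirror-prox method [10]. The identity is the bias–variance decomposition for Bregman distances; see Pfau [11] and the references there. The Cauchy argument for $\{x_n\}$ is standard for shrinking projections and is also used in [6]; Kimura and Takahashi [7] give an alternative through Mosco convergence. Our contribution is to combine these so that the remaining steps become unnecessary.

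## 2. Preliminaries

From now on, $E$ is a smooth and 2-uniformly convex real Banach space. The normalized duality mapping $J:E\to E^*$ is determined by $\langle x,Jx\rangle=\|x\|^2=\|Jx\|^2$. We use the following textbook facts [14]: $E$ is reflexive and strictly convex, $J$ is a norm-to-weak\* continuous bijection, and $2J$ is the Gâteaux derivative of $\|\cdot\|^2$. In particular,
$$\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2$$
is jointly norm continuous. As in [6], $\alpha\in(0,1]$ is a fixed constant such that
$$\alpha\|x-y\|^2\le\phi(x,y)\qquad\forall x,y\in E.\tag{2.1}$$
The existence of such a constant expresses 2-uniform convexity [16].

For $D\subset E$, we write $p=\Pi_Dx$ if $p$ is the unique minimizer of $\phi(\cdot,x)$ on $D$. This is Alber's generalized projection [1]. It exists whenever $D$ is nonempty, closed and convex, since $\phi(\cdot,x)$ is continuous, strictly convex and coercive.

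**Definition 2.1** (see [17]). For $T:C\to E$, let $\tilde F(T)$ be the set of points $p$ for which some sequence $\{v_n\}\subset C$ satisfies $v_n\to p$ and $Tv_n\to p$ in norm. The mapping $T$ is *relatively weak nonexpansive* if $\tilde F(T)=F(T)\ne\emptyset$ and $\phi(u,Tx)\le\phi(u,x)$ for all $u\in F(T)$ and $x\in C$.

**Definition 2.2.** A *gauge* of a smooth space $X$ with duality mapping $J_X$ is a nondecreasing function $\sigma:[0,\infty)\to[0,\infty)$ such that
$$\|x+y\|^2\le\|x\|^2+2\langle y,J_Xx\rangle+\max\{\|x\|,1\}\|y\|\sigma(\|y\|)\qquad\forall x,y\in X.$$

In [6] it is also required that $\sigma(0^+)=0$ and $\sigma(ct)\le c\sigma(t)$ for $c\ge1$. We need neither condition. Since the duality mapping of $E^*$ is $J^{-1}$, the inequality for a gauge of $E^*$ reads
$$\|Jx-f\|^2\le\|x\|^2-2\langle x,f\rangle+\max\{\|x\|,1\}\|f\|\sigma(\|f\|)\qquad\forall x\in E,\ f\in E^*.\tag{2.2}$$
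One such gauge is $\sigma(t)=t/\alpha$. Indeed, for $w=J^{-1}(Jx-f)$, (2.1) gives
$$\|Jx-f\|^2-\|x\|^2+2\langle x,f\rangle=2\langle x-w,f\rangle-\phi(w,x)\le\|f\|^2/\alpha.$$

We use two lemmas and prove both.

**Lemma 2.3** (cf. Alber [1], Chen and Teboulle [3]). *Let $D\subset E$ be nonempty, closed and convex, let $x\in E$ and $f\in E^*$, and put $w=\Pi_DJ^{-1}(Jx-f)$. Then*
$$\phi(v,w)+\phi(w,x)\le\phi(v,x)+2\langle v-w,f\rangle\qquad\forall v\in D.$$

*Proof.* The point $w$ minimizes $\|\cdot\|^2-2\langle\cdot,Jx-f\rangle$ on $D$. Differentiating in the direction $v-w$ gives $2\langle v-w,Jw-Jx+f\rangle\ge0$. By the definition of $\phi$, the left side equals $\phi(v,x)-\phi(v,w)-\phi(w,x)+2\langle v-w,f\rangle$. □

**Lemma 2.4** (cf. Pfau [11]). *Let $\{a_i\}$ be a bounded finite or countable family in $E$, let $\delta_i\ge0$ have sum $1$, and put $z=J^{-1}(\sum_i\delta_iJa_i)$. Then*
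$$\phi(u,z)+\sum_i\delta_i\phi(z,a_i)=\sum_i\delta_i\phi(u,a_i)\qquad\forall u\in E.$$

*Proof.* The difference $\sum_i\delta_i\phi(u,a_i)-\phi(u,z)=\sum_i\delta_i\|a_i\|^2-\|z\|^2$ does not depend on $u$. Evaluate it at $u=z$. □

## 3. Main results

The following theorem contains Theorem 1.2.

**Theorem 3.1.** *Let $C$ be a nonempty closed convex subset of a smooth and 2-uniformly convex real Banach space $E$. Let $\alpha$ satisfy (2.1), and let $\sigma$ be a gauge of $E^*$. Suppose that $A:C\to E^*$ is monotone and $k$-Lipschitz, $T:C\to E$ is relatively weak nonexpansive, and $W=F(T)\cap VI(C,A)\ne\emptyset$. If $\alpha_n,\beta_n,\gamma_n\in[0,1]$ and (1.2) holds, then algorithm (1.1) is well defined for every $x_0\in C$, and $\{x_n\}$, $\{y_n\}$ and $\{z_n\}$ converge strongly to $\Pi_Wx_0$.*

*Proof.* Let $u\in W$ be arbitrary. We proceed in three steps.

**Step 1.** *Whenever $x_n\in C$ is defined,*
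$$\phi(u,z_n)+\frac{\alpha\beta_n}{4}\Big(\|x_n-y_n\|^2+\|y_n-t_n\|^2+\|Tt_n-z_n\|^2\Big)\le\phi(u,x_n)+\varepsilon_n.\tag{3.1}$$

Write $x,y,t,\gamma$ for $x_n,y_n,t_n,\gamma_n$, and put $r=\|y-t\|$ and $s=\|x-y\|$. By monotonicity,
$$\langle v-u,Av\rangle\ge\langle v-u,Au\rangle\ge0\qquad\forall v\in C.\tag{3.2}$$
Lemma 2.3, applied to the projections $t$ and $y$, gives
$$\begin{aligned}
\phi(u,t)+\phi(t,x)&\le\phi(u,x)+2\lambda\langle u-t,Ay\rangle,\\
\phi(t,y)+\phi(y,x)&\le\phi(t,x)+2\gamma\lambda\langle t-y,Ax\rangle.
\end{aligned}$$
Add these and use (2.1), together with $\langle u-y,Ay\rangle\le0$ from (3.2):
$$\begin{aligned}
\phi(u,t)+\alpha(r^2+s^2)-\phi(u,x)&\le2\lambda\langle t-y,\gamma Ax-Ay\rangle\\
&\le2br\big(ks+(1-\gamma)\|Ax\|\big)\\
&\le bk(r^2+s^2)+(1-\gamma)\big(r^2+b^2\|Ax\|^2\big).
\end{aligned}$$
Since $bk+(1-\gamma)<3\alpha/4$, it follows that
$$\phi(u,t)+\frac\alpha4(r^2+s^2)\le\phi(u,x)+(1-\gamma)b^2\|Ax\|^2.\tag{3.3}$$

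Next put $f=\gamma\lambda Ax$, so that $\|f\|\le b\|Ax\|$. By Lemma 2.3 (with the zero functional), (2.2) and (3.2),
$$\phi(u,y)\le\phi\big(u,J^{-1}(Jx-f)\big)\le\phi(u,x)+2\langle u-x,f\rangle+b\tau_n\le\phi(u,x)+b\tau_n.\tag{3.4}$$
Finally, Lemma 2.4, (2.1) and $\phi(u,Tt)\le\phi(u,t)$ give
$$\phi(u,z_n)+\alpha\beta_n\|Tt-z_n\|^2\le(1-\alpha_n-\beta_n)\phi(u,x)+\alpha_n\phi(u,y)+\beta_n\phi(u,t).$$
Substituting (3.3) and (3.4) on the right yields (3.1).

**Step 2.** *The algorithm is well defined, and $\{x_n\}$ and $\{z_n\}$ have a common limit $p\in C$.*

The function $\phi(\cdot,z_n)-\phi(\cdot,x_n)$ is continuous and affine. By (3.1) and induction, each $C_n$ is therefore closed and convex and contains $W$, so each $x_n=\Pi_{C_n}x_0$ exists. Lemma 2.3 gives
$$\phi(v,x_n)+\phi(x_n,x_0)\le\phi(v,x_0)\qquad\forall v\in C_n.\tag{3.5}$$
Taking $v=u$ shows that $\{\phi(x_n,x_0)\}$ is bounded. Taking $v=x_m$ with $m\ge n$ gives
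$$\alpha\|x_m-x_n\|^2\le\phi(x_m,x_0)-\phi(x_n,x_0).$$
Thus $\{\phi(x_n,x_0)\}$ is nondecreasing and convergent, and $\{x_n\}$ is Cauchy, with some limit $p\in C$. Then $\{Ax_n\}$ and $\{\tau_n\}$ are bounded, so $\varepsilon_n\to0$. Since $x_{n+1}\in C_{n+1}$,
$$\alpha\|x_{n+1}-z_n\|^2\le\phi(x_{n+1},x_n)+\varepsilon_n\to0,$$
and hence $z_n\to p$.

**Step 3.** *$y_n\to p$ and $p=\Pi_Wx_0$.*

In (3.1), both $\phi(u,z_n)$ and $\phi(u,x_n)$ tend to $\phi(u,p)$. Since $\liminf\beta_n>0$, the three squared norms tend to zero. Thus $y_n$, $t_n$ and $Tt_n$ all converge to $p$, and $p\in\tilde F(T)=F(T)$.

For $v\in C$, Lemma 2.3 gives
$$\phi(v,y_n)\le\phi(v,x_n)+2\gamma_n\lambda\langle v-y_n,Ax_n\rangle.$$
In the limit this becomes $\langle v-p,Ap\rangle\ge0$, so $p\in W$.

Letting $n\to\infty$ in (3.5) with $v=u$, we get $\phi(u,p)+\phi(p,x_0)\le\phi(u,x_0)$. As $u\in W$ was arbitrary, (2.1) shows that $p$ is the unique minimizer of $\phi(\cdot,x_0)$ on $W$. □

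Lemma 2.4 also gives the version for countable families, [6, Theorem 3.2]. In [6] it is deduced from a lemma of Chidume, Ezea and Otubo [5], which the next proof recovers.

**Theorem 3.2.** *Let $E$, $C$, $A$, $\sigma$ and the parameters be as in Theorem 3.1. Let $T_i:C\to E$, $i\ge1$, be relatively weak nonexpansive, with $W=\bigcap_iF(T_i)\cap VI(C,A)\ne\emptyset$. Put $Tx=J^{-1}(\sum_i\delta_iJT_ix)$, where $\delta_i>0$ and $\sum_i\delta_i=1$. Then the sequences $\{x_n\}$, $\{y_n\}$ and $\{z_n\}$ of (1.1) converge strongly to $\Pi_Wx_0$.*

*Proof.* Let $u\in F:=\bigcap_iF(T_i)$ and $x\in C$. Since $\alpha\|u-T_ix\|^2\le\phi(u,x)$, the family $\{T_ix\}$ is bounded. So $Tx$ is defined, and Lemma 2.4 gives
$$\phi(u,Tx)+\alpha\sum_i\delta_i\|Tx-T_ix\|^2\le\phi(u,x).\tag{3.6}$$
If $v_n\to p$ and $Tv_n\to p$, then (3.6) forces $T_iv_n\to p$ for each $i$, whence $p\in F$. Therefore $F\subset F(T)\subset\tilde F(T)\subset F$. By (3.6), $T$ is relatively weak nonexpansive, and Theorem 3.1 applies. □

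We now show that $\sigma$ cannot be taken to be an arbitrary gauge of $E$. The example is not used in any proof.

**Example 3.3.** Equip $E=\mathbb R^2$ with the norm
$$\|x\|^2=\tfrac45\|x\|_4^2+\tfrac15\|x\|_2^2,$$
so that $\|x\|_\infty\le\|x\|\le\|x\|_2$. The functional $\phi_4$ associated with $\|\cdot\|_4$ satisfies $0\le\phi_4(x,y)\le3\|x-y\|_4^2$ [16]. Since $\phi(x,y)=\frac45\phi_4(x,y)+\frac15\|x-y\|_2^2$, we have
$$\tfrac15\|x-y\|^2\le\phi(x,y)\le3\|x-y\|^2.$$
Thus $E$ is uniformly smooth and 2-uniformly convex with $\alpha=1/5$. Moreover, $\sigma(t)=3t$ is a gauge of $E$ and satisfies the two further conditions of [6].

Take $C=E$, $T=I$ and $A(\xi,\eta)=(-\eta,\xi)$. Then $A$ is monotone and $W=\{0\}$. We may take $k=2$, because $\|Ax\|_{E^*}\le\|x\|_1\le2\|x\|$. Let $\lambda=b=1/25$ and $\gamma_n=1$. Let $(\alpha_0,\beta_0)=(1,0)$, and let $(\alpha_n,\beta_n)=(0,1)$ for $n\ge1$. Then (1.2) holds.

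The coordinate vectors have norm one in both $E$ and $E^*$. For $x_0=(1,0)$ we therefore get $Jx_0=(1,0)$, $Jz_0=(1,-\lambda)$ and $\varepsilon_0=3\lambda^2$. With $w=(1,-5\lambda)$, the bound $\sqrt{1+a}\le1+a/2$ gives
$$\phi(0,z_0)=\|z_0\|^2\ge2\langle w,Jz_0\rangle-\|w\|^2\ge1+5\lambda^2-250\lambda^4>1+3\lambda^2=\phi(0,x_0)+\varepsilon_0.$$
So $0\notin C_1$. All later iterates lie in the closed set $C_1$, and they cannot converge to the only point of $W$.

**Remark 3.4.** Every gauge $\sigma$ of $E$ satisfies $\sigma(t)\ge t$, as one sees by taking $x=0$ in Definition 2.2. Since $t/\alpha$ is a gauge of $E^*$, so is $\sigma/\alpha$. A gauge of $E$ can therefore be used in Theorem 3.1 after division by $\alpha$.

## 4. Applications

We close with the two applications considered in [6]. In both, $A$ is monotone and $k$-Lipschitz, the mappings $T_i$ and $T$ are as in Theorem 3.2, and the parameters satisfy the conditions of Theorem 3.1.

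**Theorem 4.1.** *Let $C$ be a nonempty closed convex subset of $L_q$, $\ell_q$ or the Sobolev space $W^m_q$, where $1<q\le2$. Take $\alpha=q-1$, and let $\sigma$ be any gauge of the dual space, for instance $\sigma(t)=t/(q-1)$. If $W=\bigcap_iF(T_i)\cap VI(C,A)\ne\emptyset$, then the sequences $\{x_n\}$, $\{y_n\}$ and $\{z_n\}$ of (1.1) converge strongly to $\Pi_Wx_0$.*

*Proof.* With their usual norms, these spaces are isometric to closed subspaces of $L_q$ spaces. They are therefore smooth and satisfy (2.1) with $\alpha=q-1$ [16]. Apply Theorem 3.2. □

**Theorem 4.2.** *Let $E$ be smooth and 2-uniformly convex, let $\sigma$ be a gauge of $E^*$, and take $C=E$. If $W=\bigcap_iF(T_i)\cap A^{-1}0\ne\emptyset$, then the sequences $\{x_n\}$, $\{y_n\}$ and $\{z_n\}$ of (1.1), in which $\Pi_C$ is now the identity, converge strongly to $\Pi_Wx_0$.*

*Proof.* Since $VI(E,A)=A^{-1}0$, this is a case of Theorem 3.2. □
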